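\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref,indentfirst}
\allowdisplaybreaks
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\Large Distributional treatment effects with coarse proxies:\\ the exact identification threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two potential outcomes are independent given a latent type with $K$ values, \citet{Shin} identifies their joint distribution from two proxies that each take at least $K$ values. I require this of only one variable, which may be the outcome or either proxy, and find the exact largest $K$ for which a randomized experiment identifies the joint distribution at almost every parameter value. With a continuous outcome and proxies taking $M_X$ and $M_Z$ values, the bound rises from $\min\{M_X,M_Z\}$ to $(M_X-1)(M_Z-\frac12)+1$, past the bounds obtained by decomposing each treatment arm separately. Above the threshold, no non-additive moment of the potential outcomes is almost everywhere identified. In two families of designs, the joint distribution is identified although the latent types are not. I give $\sqrt n$-asymptotically normal estimators for every $K$ up to the threshold.
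\end{abstract}

\noindent\textbf{Keywords}: distributional treatment effect, proxy variables, finite mixture, generic identification, coupled tensor decomposition.

\section{Introduction}

An experiment reveals the distributions of the potential outcomes $Y(1)$ and $Y(0)$, but not how the two are paired. The share of units that gain from treatment and the variance of the gain both depend on the pairing. Following \citet{CHH}, \citet{Shin} assumes that $Y(1)$ and $Y(0)$ are independent given a latent variable $U$, and learns about $U$ from two proxies $X$ and $Z$. Treatment may affect $Z$ but not $X$.

Suppose that $U$ takes $K$ values, as it does in Shin's asymptotic theory, and let $M_Y,M_X,M_Z$ be the numbers of values of the outcome and the proxies. Theorem 1 of \citet{Shin} asks both proxies to have full rank, so that
\[
K\le\min\{M_X,M_Z\}.
\]
This ceiling is costly, since conditional independence is harder to believe when there are few types. In this paper, I find how far it can be raised. Let
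\begin{align}
K_Y&=\big\lfloor (M_X-1)(M_Z-\tfrac12)\big\rfloor+1,\notag\\
K_X&=2(M_Y-1)(M_Z-1),\label{eq:thresholds}\\
K_Z&=\big\lfloor (M_X-1)(M_Y-\tfrac12)\big\rfloor+1+\iota,\notag
\end{align}
where $\iota=1$ if $M_X=2$, or if $M_Y=2$ and $M_X$ is even, and $\iota=0$ otherwise. Suppose that treatment is randomized and that at least one of $Y,X,Z$ takes $K$ or more values. I show that the joint distribution of the potential outcomes is identified at almost every parameter value if and only if $K\le\min\{K_Y,K_X,K_Z\}$.

To see where the gain comes from, take a continuous outcome, a ternary $X$, a binary $Z$ and four types. The distribution of $X$ given a type is a point in a plane. The treated arm reveals a conic through the four points, which is not enough to locate them. The control arm reveals a second conic. Two conics in general position meet in four points, so the arms together recover the types.

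The term $\iota$ has a different origin. With binary $X$ and $Y$, ternary $Z$ and three types, the model has 23 parameters and the data supply 21 free probabilities. The types are not identified, yet the share of winners is, by a linear formula. Counting parameters therefore cannot show that a distributional treatment effect (DTE) is unidentified. The necessity proof has to work with the DTE parameter itself.

The paper adds to the literature on DTE parameters, which offers bounds \citep{HSC,FP} and point identification through latent factors \citep{CHH,Shin}. The closest work is \citet{Shin}, whose model I adopt and whose finite case rests on \citet{Hu}. Related results of \citet{Deaner} and \citet{GGSO} use two complete measurements. \citet{GOS} point out that the theorem of \citet{Kruskal}, applied to latent class models by \citet{AMR}, permits coarser proxies. With a continuous outcome it reaches $K\le M_X+M_Z-2$.

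The paper also adds to the literature on tensor decomposition. For a single three-way array with one side at least $K$ and other sides $M,M'\ge3$, generic uniqueness holds for $K\le(M-1)(M'-1)$, and this is sharp over the complex numbers: see \citet{CO}, \citet[Corollary 8.4]{BCO} and \citet[Corollary 1.7]{DL}. Here there are two arrays with one common factor. \citet{SL} showed that such coupling improves uniqueness and gave deterministic conditions. Proposition \ref{prop:det} below is a condition of that kind. Sufficiency of $K\le K_X$ can also be derived from the generalized trisecant lemma \citep{CC}. To my knowledge, the thresholds $K_Y$ and $K_Z$ are new, as is the necessity of all three thresholds for DTE parameters.

Section \ref{sec:model} sets up the model, Section \ref{sec:id} states the identification results, and Section \ref{sec:est} treats estimation. Proofs are in the Appendix.

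\section{Model}\label{sec:model}

The observed variables are a treatment $D\in\{0,1\}$ with $0<\Pr\{D=1\}<1$, an outcome $Y=Y(D)$, and proxies $X$ and $Z$. The first two assumptions are those of \citet{Shin}.

\begin{assumption}\label{ass:1} (exclusion) $\big(Y(1),Y(0),X\big)\indep(D,Z)\mid U$.\end{assumption}

\begin{assumption}\label{ass:2} (conditional independence) Given $U$, the variables $Y(1)$, $Y(0)$ and $X$ are mutually independent.\end{assumption}

\noindent Treatment is \emph{randomized} if, in addition, $D\indep U$. Except in Proposition \ref{prop:bridge} and Example \ref{ex:binary}, $U\in\{1,\dots,K\}$ with $K\ge2$. Let $a_{dk}$, $b_k$ and $c_{dk}$ be the distributions of $Y(d)$, $X$ and $Z$ given $U=k$ and $D=d$. Let $\pi_{dk}=\Pr\{U=k\mid D=d\}$ and $\pi_k=\Pr\{U=k\}$, which coincide under randomization. In arm $d$, the distribution of $(Y,X,Z)$ is
\[
\sum_{k=1}^K\pi_{dk}\,a_{dk}\otimes b_k\otimes c_{dk}.
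\]

A \emph{rival} is any model with at most $K$ types that satisfies Assumptions \ref{ass:1}--\ref{ass:2} and generates the same distribution of $(Y,D,X,Z)$. In statements about randomized treatment, rivals are randomized too. No rank or positivity condition is placed on them. A quantity is \emph{identified} at a parameter value if all rivals agree on it.

\subsection{Distributional treatment effect parameters}

For a function $g(y_1,y_0)$, write $g(a_1,a_0)=\iint g\,da_1\,da_0$. The parameters of interest are
\[
\theta_g=\E\big[g(Y(1),Y(0))\big]=\sum_{k=1}^K\pi_k\,g(a_{1k},a_{0k}).
\]
Call $g$ \emph{additive} if $g(y_1,y_0)=g_1(y_1)+g_0(y_0)$. Randomization alone identifies $\theta_g$ for additive $g$. The share of winners, with $g=\mathbf 1\{y_1>y_0\}$, and the second moment of the treatment effect, with $g=(y_1-y_0)^2$, are non-additive.

\section{Identification}\label{sec:id}

I impose a rank condition on one variable $R\in\{Y,X,Z\}$, called the \emph{pivot}. It may be discrete or continuous.

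\begin{assumption}\label{ass:3} (one variable of full rank) Every $\pi_{dk}$ is positive, and in each arm the $K$ conditional distributions of $R$ given $U$ are linearly independent.\end{assumption}

Suppose first that $R$ is $Y$ or $Z$, and let $S$ be the other of these two. Write $r_{dk}$ and $s_{dk}$ for their conditional distributions. The \emph{profile} of type $k$ is $t_k=(b_k,s_{0k},s_{1k})$. Put
\[
w_{dk}=b_k\otimes s_{dk},\qquad V_d=\mathrm{span}\{w_{d1},\dots,w_{dK}\}.
\]
Varying the pivot reveals $V_d$. A \emph{candidate} is a triple $(b,s_0,s_1)$ with $b\otimes s_d\in V_d$ for both $d$.

\begin{proposition}\label{prop:det}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold with $R\in\{Y,Z\}$, and let $\dim V_0=\dim V_1=K$. Then every rival has $K$ types, and its products $w'_{d1},\dots,w'_{dK}$ form a basis of $V_d$. If $t_1,\dots,t_K$ are the only candidates made of probability distributions, all parameters are identified up to the labels of the types.
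\end{proposition}
\begin{proof}See Appendix \ref{app:props}.\end{proof}

\noindent This contains the finite case of Shin's Theorem 1. His conditions make $Z$ a pivot, the $b_k$ linearly independent, and the $a_{dk}$ distinct within each arm. A combination $\sum_k\alpha_kb_k\otimes a_{dk}$ is then a product only if it has a single term, so there are no further candidates.

The main theorem goes well beyond the range where two variables can have full rank. Null sets refer to Lebesgue measure on a product of probability simplices, and each finite variable has at least two values.

\begin{theorem}\label{thm:id}
Let Assumptions \ref{ass:1}--\ref{ass:3} hold, and let the two variables other than the pivot take finitely many values. Outside a null set of values of the type probabilities and the conditional distributions of those two variables, the following statements hold. The null set does not depend on the distributions of the pivot.
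\begin{enumerate}
\item[a.] If treatment is randomized and $K\le K_R$, as defined in \eqref{eq:thresholds}, the joint distribution of $\big(Y(1),Y(0)\big)$ is identified.
\item[b.] Under the conditions of part a, all parameters are identified up to labels, and so is the distribution of $\big(Y(1),Y(0),D,X,Z\big)$, unless $R=Z$, $\iota=1$ and $K=K_Z$.
\item[c.] Without randomization, all parameters are identified up to labels if $R=X$ and $K\le K_X$, or if $R\in\{Y,Z\}$ and $K<(M_X-1)(M_S-\frac12)+1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

\noindent I call the case excluded from part b \emph{exceptional}. Table \ref{tab} compares the thresholds with earlier bounds.

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cl|ccc}
\hline
pivot & other variables & \citet{Shin} & each arm separately & Theorem \ref{thm:id}\\
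\hline\hline
$Y$ & $M_X=3,\ M_Z=2$ & 2 & 3 & 4\\
$Y$ & $M_X=3,\ M_Z=3$ & 3 & 4 & 6\\
$Y$ & $M_X=5,\ M_Z=5$ & 5 & 16 & 19\\
$X$ & $M_Y=2,\ M_Z=5$ & 5 & 5 & 8\\
$X$ & $M_Y=5,\ M_Z=5$ & 5 & 16 & 32\\
$Z$ & $M_X=2,\ M_Y=2$ & 2 & 2 & 3\\
$Z$ & $M_X=6,\ M_Y=2$ & 6 & 6 & 9\\
\hline
\end{tabular}
\caption{Largest number of types allowed. The single-arm column uses \citet{DL}, or \citet{Kruskal} when a variable is binary.}\label{tab}
\end{table}

The null set matters in one familiar design. If $Z$ is measured before treatment, then $c_{0k}=c_{1k}$. This is allowed when $Z$ is the pivot, but it is a null event otherwise. The results for $R=Y$ and $R=X$ are meant for a proxy $Z$ that responds to treatment, such as the follow-up outcome in Shin's application.

None of the three thresholds can be raised, even for a single DTE parameter.

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold with randomized treatment and finite $M_Y,M_X,M_Z$. Fix a non-additive $g$. If $K>\min\{K_Y,K_X,K_Z\}$, then $\theta_g$ is unidentified on a set of parameter values of positive measure. If $K>\min\{K_Y,K_X+1,K_Z\}$, this set has full measure.
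\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

\noindent The proof for $K>K_Y$ also covers continuous outcomes. If the outcome distributions in each arm are linearly independent and have bounded likelihood ratios, the joint distribution is unidentified for almost every value of the other parameters.

A variable with at least $K$ values satisfies Assumption \ref{ass:3} almost everywhere. The two theorems therefore combine as follows.

\begin{corollary}
Under randomization, with $\max\{M_Y,M_X,M_Z\}\ge K$ and all three finite, the joint distribution of the potential outcomes is identified at almost every parameter value if and only if $K\le\min\{K_Y,K_X,K_Z\}$.
\end{corollary}

The exceptional case rests on an identity that does not need $U$ to be finite.

\begin{proposition}\label{prop:bridge}
Let Assumptions \ref{ass:1}--\ref{ass:2} hold with randomized treatment and arbitrary $U$. Suppose that $Z$ is complete in each arm: for bounded $v$, $\E[v(U)\mid D=d,Z]=0$ implies $v(U)=0$ almost surely. Suppose that finitely many bounded functions satisfy
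\begin{gather}
g(y_1,y_0)=h_0(x,y_0)+h_1(x,y_1)+\sum_j\big\{\xi_{0j}(x,y_0)\phi_j(y_1)+\xi_{1j}(x,y_1)\phi_j(y_0)\big\},\label{eq:bridge}\\
\E[\xi_{dj}(X,Y)\mid D=d,Z]=0\quad\text{for all }d,j.\notag
\end{gather}
Then $\theta_g=\E[h_0(X,Y)\mid D=0]+\E[h_1(X,Y)\mid D=1]$.
\end{proposition}
\begin{proof}See Appendix \ref{app:props}.\end{proof}

\noindent The bridge function of \citet{MGT} corresponds to a single restriction $\xi(x,y)=\chi(y)-h(x)$. \citet{MSU} use related linear equations to obtain moments of type-specific average effects without recovering the types. In \eqref{eq:bridge}, each arm supplies restrictions in which $x$ and $y$ may interact, and neither arm needs a bridge function of its own.

\begin{example}\label{ex:binary} (binary outcome)
Suppose that $\E[u_d(X)Y+v_d(X)\mid D=d,Z]=0$ for $d=0,1$, with $u_0+u_1=1$. Proposition \ref{prop:bridge} with $\phi(y)=y$ gives
\[
\Pr\{Y(1)=Y(0)=1\}=-\E[v_0(X)Y\mid D=1]-\E[v_1(X)Y\mid D=0].
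\]
For instance, let $U$ be continuous, and let binary $X$ and $Y(d)$ have log odds $U$ and $U+\tau_d$, with $\tau_0\ne\tau_1$. By the usual conditional logit identity, $(1-X)Y(d)-e^{\tau_d}X(1-Y(d))$ has mean zero given $U$. The two functions $1-x+e^{\tau_d}x$ are linearly independent, so suitable multiples sum to one. The formula thus applies with a continuous $U$ and a binary $X$.
\end{example}

\section{Implementation}\label{sec:est}

Take a random sample of size $n$ from a randomized experiment, with $n_d$ units in arm $d$, and let $K$ be known. Partition the range of the pivot into finitely many cells. Let $\eta$ collect $\pi$ and all conditional cell probabilities. Let $P(\eta)$ be the implied tables of $(Y,X,Z)$ in the two arms, and $\hat P$ their sample version. Following the constrained least-squares approach of \citet{Shin}, choose
\[
\hat\eta\in\arg\min_\eta\|\hat P-P(\eta)\|^2
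\]
over the closed simplices. If $R$ is $X$ or $Z$, set $\hat\theta=\sum_k\hat\pi_kg(\hat a_{1k},\hat a_{0k})$.

If $R=Y$, the second step uses the uncoarsened outcome. Let $W_d$ have columns $w_{dk}$, let $W_d^+=(W_d^\intercal W_d)^{-1}W_d^\intercal$, and let $\Pi=\mathrm{diag}(\pi)$. With $\chi_i$ the indicator vector of $(X_i,Z_i)$, set
\[
\hat\Gamma=\frac1{n_0n_1}\sum_{i:D_i=1}\ \sum_{j:D_j=0}g(Y_i,Y_j)\chi_i\chi_j^\intercal,\qquad
\hat\theta=\mathrm{tr}\big(\hat\Pi^{-1}\hat W_1^+\hat\Gamma\,(\hat W_0^+)^\intercal\big).
\]
Shin's estimator also weights pairs of treated and control units. The weights here use $X$ and $Z$ jointly, so neither proxy has to be inverted alone.

In the exceptional case, $\hat\eta$ is not used. Arrange the sample table of arm $d$ with rows indexed by $(x,y)$, and let $\hat V_d$ be the span of its $K$ leading left singular vectors. Let the $\phi_j$ be the indicators of all outcome values but one, $y^*$. Solve the linear system \eqref{eq:bridge} with $\xi_{dj}\perp\hat V_d$ and $h_1(\cdot,y^*)=0$. Then $\hat\theta$ is the sum over $d$ of the arm-$d$ sample means of $\hat h_d$.

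\begin{theorem}\label{thm:clt}
Let the conditions of Theorem \ref{thm:id}.a hold. Suppose that the coarsened pivot satisfies Assumption \ref{ass:3} and has positive conditional cell probabilities. Suppose that $g(Y_i,Y_j)$ has a finite second moment for a treated unit $i$ and an independent control unit $j$. Then, outside a null set as in Theorem \ref{thm:id},
\[
\sqrt n\,(\hat\theta-\theta_g)\xrightarrow{d}\mathcal N(0,\sigma^2),
\]
and $\sigma^2$ can be estimated consistently.
\end{theorem}
\begin{proof}See Appendix \ref{app:clt}, which also gives the variance estimator.\end{proof}

\section{Conclusion}

When one observed variable has full rank, three explicit thresholds determine how many latent types an experiment can accommodate. The joint distribution of the potential outcomes is generically identified up to the threshold, and no non-additive moment is generically identified beyond it.

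Two questions remain. When all three variables have fewer than $K$ values, Theorem \ref{thm:sharp} gives only an upper bound. For continuous $U$, I do not use or extend the corresponding part of Shin's theorem, and Proposition \ref{prop:bridge} is only a sufficient condition.

\clearpage
\appendix
\begin{center}\LARGE APPENDIX\end{center}

\section{Preliminary results}

I use Sard's theorem, the constant rank theorem, and the basic dimension theory of semialgebraic sets \citep[Chapters 2 and 9]{BCR}. The sets to which I apply Fubini's theorem are semialgebraic, hence measurable. The differential of a rational map has its maximal rank on an open set of full measure. Two elementary facts recur.
\begin{enumerate}
\item[(F1)] If the $u_k$ are linearly independent and the $v_k$ are distinct with total mass one, then $\sum_k\alpha_ku_k\otimes v_k$ has rank at most one only if at most one $\alpha_k$ is nonzero. Indeed, its rank is the dimension of $\mathrm{span}\{v_k:\alpha_k\ne0\}$.
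\item[(F2)] If the values of a polynomial map span a vector space, almost every value lies outside a given proper subspace. Adding generic values one at a time therefore raises the dimension of a span until the space is filled.
\end{enumerate}

In this section $R\in\{Y,Z\}$, $m=M_X$ and $\ell=M_S$. Let $\A_m$ be the set of real $m$-vectors that sum to one. Profiles and candidates now range over $\A_m\times\A_\ell^2$, without sign restrictions. Write $\bt=(t_1,\dots,t_K)$, $w_d(t)=b\otimes s_d$ and $W_d=(w_{d1},\dots,w_{dK})$, and define
\[
N=m+2\ell-3,\qquad q=m\ell-K,\qquad e=N-2q=2(K-1)-(m-1)(2\ell-1).
\]
A profile has $N$ coordinates, and each arm imposes $q$ equations on a candidate. The first lemma is stated for $J\in\{1,2\}$ arms, with profiles in $\A_m\times\A_\ell^J$.

\begin{lemma}\label{lem:count}
Let $e_J=m-1-J\{(m-1)\ell+1-K\}$, so that $e_2=e$. For almost every $\bt$, the only candidates are $t_1,\dots,t_K$ if $e_J<0$, and there are countably many candidates if $e_J=0$.
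\end{lemma}

\begin{proof}
Since $e_J\le0$, we have $\ell+K-1\le m\ell$. By (F2), the following hold on an open set $\mathcal O$ of full measure:
\begin{enumerate}
\item[(i)] any $m$ or fewer of the $b_k$ are linearly independent;
\item[(ii)] the $s_{dk}$ are distinct within each arm;
\item[(iii)] for each $d$ and $k$, the space $b_k\otimes\R^\ell$ and the vectors $w_{dj}$, $j\ne k$, together span a space of dimension $\ell+K-1$.
\end{enumerate}
Let $t$ be a candidate, and write $w_d(t)=\sum_k\alpha_{dk}w_{dk}$ with $\alpha_d\in\A_K$. If some $\alpha_d$ has at most $m$ nonzero entries, then (F1) leaves just one, so $b=b_k$ for some $k$. Condition (iii) then gives $t=t_k$. Thus, for any other candidate, every $\alpha_d$ has more than $m$ nonzero entries.

Consider the open set of $(\bt,t,\alpha)$ with $\bt\in\mathcal O$ and with more than $m$ nonzero entries in every $\alpha_d\in\A_K$. On this set, let $\Phi$ have components
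\[
\Phi_d=\sum_k\alpha_{dk}\,b_k\otimes s_{dk}-b\otimes s_d .
\]
Each $\Phi_d$ takes values in the space of $m\times\ell$ matrices whose entries sum to zero. The $b_k$ with $\alpha_{dk}\ne0$ span $\R^m$. Varying the $s_{dk}$ therefore produces every matrix with zero row sums, and varying $\alpha_d$ produces every vector of row sums with total zero. These variations affect arm $d$ only. Hence $\Phi$ is a submersion, and its zero set is empty or a manifold of dimension
\[
\dim\mathcal O+(m-1)+J(\ell-1)+J(K-1)-J(m\ell-1)=\dim\mathcal O+e_J.
\]
Apply Sard's theorem to its projection on $\mathcal O$. Almost every fiber is empty if $e_J<0$, and discrete if $e_J=0$.
\end{proof}

Return to two arms and let $K\le m\ell$, so that $\dim V_d=K$ almost everywhere. Define
\[
L_k\dot t=\big(dw_0(t_k)\dot t\bmod V_0,\ \ dw_1(t_k)\dot t\bmod V_1\big).
\]
This linear map goes from a space of dimension $N$ to one of dimension $2q$. The differential of $\bt\mapsto(V_0,V_1)$, a map into a product of Grassmannians, is the direct sum of the $L_k$.

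\begin{lemma}\label{lem:rank}
For almost every $\bt$, each $L_k$ is injective if $e\le0$ and surjective if $e\ge0$.
\end{lemma}

\begin{proof}
If $e\le0$, Lemma \ref{lem:count} shows that the fiber of $\bt\mapsto(V_0,V_1)$ through almost every point is countable. The constant rank theorem gives injectivity, and hence bijectivity when $e=0$.

Adding a type raises $e$ by two and preserves surjectivity of $L_1$. It remains to pass from $e=-1$ to $e=1$. At $e=-1$, the cokernel of $L_1$ is a line. Up to scale, exactly one nonzero pair $(\xi_0,\xi_1)$ of linear functionals annihilates $V_0\oplus V_1$ and the image of $(dw_0(t_1),dw_1(t_1))$. For almost every new profile $t$, some $\xi_d(w_d(t))$ is nonzero, so no such pair survives. The other $L_k$ follow by symmetry.
\end{proof}

The next lemma constructs rivals by a change of basis, a standard device for mixtures \citep{HKS}. For $\pi\in(0,\infty)^K$, let
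\[
\Psi(\pi,\bt)=(V_0,V_1,W_0\pi,W_1\pi).
\]
The value of $\Psi$ fixes $\sum_k\pi_k$, and the ranks used below are unchanged by rescaling $\pi$. It is therefore harmless to leave $\pi$ unnormalized. Write $r_d$ for the column $(r_{d1},\dots,r_{dK})^\intercal$.

\begin{lemma}\label{lem:rival}
Take a randomized model with $\pi>0$, $\dim V_d=K$, and $r_{dk}\ge\varepsilon r_{dj}$ for some $\varepsilon>0$ and all $d,j,k$. Suppose its profiles have positive entries. Let $(\pi',\bt')$ be close to $(\pi,\bt)$ with the same value of $\Psi$, and write $W_d'=W_dG_d$. Then $(\pi',\bt')$ and
\[
r_d'=\Pi'^{-1}G_d^{-1}\Pi\,r_d
\]
form a rival. For almost every $(\pi,\bt)$, each vector in $\ker d\Psi$ is the velocity of a curve of such rivals.
\end{lemma}

\begin{proof}
We have $W_d'\Pi'r_d'=W_d\Pi r_d$, so the observed distributions agree. Since $\pi=G_d\pi'$, each $r'_{dk}$ has mass one. It is nonnegative because $\Pi'^{-1}G_d^{-1}\Pi$ is close to the identity and $r_{dk}\ge\varepsilon r_{dj}$. The last statement is the constant rank theorem.
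\end{proof}

\section{Proofs}

\subsection{Proofs for Propositions \ref{prop:det} and \ref{prop:bridge}}\label{app:props}

For Proposition \ref{prop:det}, note that
\[
\Pr\{R\in B,\ (X,S)\in\cdot\mid D=d\}=\sum_k\pi_{dk}r_{dk}(B)\,w_{dk}.
\]
By Assumption \ref{ass:3}, the coefficient vectors span $\R^K$ as $B$ varies. These observed measures therefore span $V_d$. For any rival, $V_d$ lies in the span of those $w'_{dk}$ with $\pi'_{dk}>0$. There are at most $K$ of them, so they form a basis of $V_d$. The rival's profiles are thus $K$ distinct candidates. If they are $t_1,\dots,t_K$, linear independence of the $w_{dk}$ gives $\pi'_{dk}r'_{dk}=\pi_{dk}r_{dk}$ after relabeling.

For Proposition \ref{prop:bridge}, let $v(U)=\E[\xi_{dj}(X,Y(d))\mid U]$. Assumption \ref{ass:1} gives $\E[v(U)\mid D=d,Z]=0$, so $v(U)=0$. By Assumption \ref{ass:2}, $\xi_{dj}(X,Y(d))\phi_j(Y(1-d))$ has mean zero. Take expectations in \eqref{eq:bridge}, and use $(X,Y(d))\indep D$. \qed

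\subsection{Proof for Theorem \ref{thm:id}}\label{app:id}

For $R\in\{Y,Z\}$, the condition $K\le K_R$ means either $e\le0$ or the exceptional case. The condition in part c means $e<0$.

\medskip\noindent\textit{Case 1: $R\in\{Y,Z\}$ and $e<0$.} Combine Lemma \ref{lem:count} with Proposition \ref{prop:det}. Randomization is not used.

\medskip\noindent\textit{Case 2: $R\in\{Y,Z\}$ and $e=0$.} There may now be extra candidates, and randomization is used to exclude them. By Proposition \ref{prop:det}, a rival has $W_d'=W_dG_d$ with $G_d$ invertible. By Lemma \ref{lem:count}, for almost every $\bt$ the pair $(G_0,G_1)$ lies in a countable set that depends only on $\bt$. Matching the distributions of $(X,S)$ gives
\[
G_0^{-1}\pi=\pi'=G_1^{-1}\pi .
\]
For almost every $\pi$, this forces $G_0=G_1$. Each rival profile then satisfies
\[
b'\otimes(s_0',s_1')=\sum_k\alpha_k\,b_k\otimes(s_{0k},s_{1k})
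\]
with one coefficient vector $\alpha$ for both arms. The set $\A_\ell^2$ is an affine hyperplane, not through the origin, in the $(2\ell-1)$-dimensional space of pairs with equal sums. A linear isomorphism carries it onto $\A_{2\ell-1}$. Apply Lemma \ref{lem:count} with $J=1$ and with $2\ell-1$ in place of $\ell$. Since $K-1=(m-1)(\ell-\frac12)$,
\[
e_1=K-1-(m-1)(2\ell-2)=(m-1)(\tfrac32-\ell)<0.
\]
Every rival profile is therefore one of the $t_k$, and the argument ends as in Proposition \ref{prop:det}.

\medskip\noindent\textit{Case 3: the exceptional case.} Here $s_d=a_d$. Let $\mathcal B$ and $\mathcal A_d$ be the spaces of affine functions of $b\in\A_m$ and of $a_d\in\A_\ell$, with dimensions $m$ and $\ell$. Define the following spaces of functions of a profile:
\[
\mathcal T=\mathcal B\otimes\mathcal A_0\otimes\mathcal A_1,\qquad
\mathcal H_d=\mathcal B\otimes\mathcal A_d,\qquad
\mathcal H=\mathcal H_0+\mathcal H_1 .
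\]
Let $I_d\subset\mathcal H_d$ be the annihilator of $V_d$, of dimension $q$. Let $\mathcal I=I_0\mathcal A_1+I_1\mathcal A_0$ be the span of the indicated products. The function $g(a_1,a_0)$ belongs to $\mathcal T$, and \eqref{eq:bridge} says that $g\in\mathcal H+\mathcal I$. The quotient
\[
\mathcal T/\mathcal H=\mathcal B\otimes(\mathcal A_0/\R)\otimes(\mathcal A_1/\R)
\]
has dimension $m(\ell-1)^2$, and the image of $\mathcal I$ in it has dimension at most $2q(\ell-1)$. For any $K$,
\begin{equation}
m(\ell-1)-2q=(m-2)(\ell-2)+e-1.\label{eq:gap}
\end{equation}

In the exceptional case, $m$ is even, $e=1$ and $(m-2)(\ell-2)=0$. Thus $2q=m(\ell-1)$. The equality $\mathcal H+\mathcal I=\mathcal T$ holds for the particular pair of $q$-dimensional spaces
\[
I_0=\mathrm{span}\{b(x)a_0(y):x\le m/2,\ y<\ell\},\qquad
I_1=\mathrm{span}\{b(x)a_1(y):x>m/2,\ y<\ell\}.
\]
It is a determinant condition, so it holds for almost every pair. By Lemma \ref{lem:rank}, $\bt\mapsto(I_0,I_1)$ is almost everywhere a submersion, so the equality holds for almost every $\bt$.

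Every $g$ can then be written as $h_0+h_1+f$ with $h_d\in\mathcal H_d$ and $f\in\mathcal I$. The function $f$ vanishes at all candidates, and so at all rival profiles. Every randomized rival therefore has $\theta_g=\sum_d\E[h_d(X,Y)\mid D=d]$.

\medskip\noindent\textit{Case 4: $R=X$.} Let $\kappa=(M_Y-1)(M_Z-1)$, so $K\le2\kappa$. Fix $\rho_{dk}=\Pr\{D=d\mid U=k\}>0$, and put
\[
T_d(\alpha)=\sum_k\alpha_k\rho_{dk}\,a_{dk}\otimes c_{dk}.
\]
I claim that, for almost every $(a,c)$, both $T_d(\alpha)$ have rank at most one only if $\alpha$ has at most one nonzero entry. Restrict to the open set of full measure where, in each arm, any $M_Y$ or fewer of the $a_{dk}$ are linearly independent and the $c_{dk}$ are distinct. Then (F1) handles every $\alpha$ with at most $M_Y$ nonzero entries.

Fix any other $\alpha$. Varying the $c_{dk}$ changes $T_d$ by an arbitrary matrix with zero row sums. Varying the $a_{dk}$ changes the row sums by an arbitrary vector with total zero. So $T_d$ is a submersion into the hyperplane of matrices with total $\sum_k\alpha_k\rho_{dk}$. The matrices of rank at most one in that hyperplane have dimension at most $M_Y+M_Z-2$, that is, codimension at least $\kappa$. The arms have separate parameters, so the offending $(a,c)$ have codimension at least $2\kappa$. Their union over unit vectors $\alpha$ has codimension at least $2\kappa-(K-1)>0$. This proves the claim.

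Let $w_k=(\rho_{dk}a_{dk}\otimes c_{dk})_{d=0,1}$ be the distribution of $(D,Y,Z)$ given $U=k$. The claim shows that the $w_k$ are linearly independent. As in Proposition \ref{prop:det}, varying $X$ reveals their span, and a rival's vectors $w_k'$ form a basis of it. By the claim, each $w_k'$ is a multiple of some $w_j$, and equals it since both have mass one. Linear independence then determines each $\pi_kb_k$. Randomization is not used. \qed

\subsection{Proof for Theorem \ref{thm:sharp}}\label{app:sharp}

We may assume that all probabilities are positive. If $\theta_g$ is unidentified almost everywhere with $K'$ types, the same is true with $K>K'$ types: hold the extra types fixed, and replace the mixture of the first $K'$ by a rival. It is thus enough to treat $K=K_Y+1$, $K=K_Z+1$ and $K\in\{K_X+1,K_X+2\}$.

\subsubsection*{The case $K=K_Y+1$}

Take $R=Y$. Then $e\in\{1,2\}$ and $m<K\le m\ell$. Let $\mathcal S=\{1,\dots,K-m+1\}$. I move only the profiles in $\mathcal S$.

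Choose $\dot t_k\in\ker L_k$ for $k\in\mathcal S$, and set $\dot t_k=0$ otherwise. Since $\dim\ker L_k\ge e\ge1$, these choices form a space of dimension at least $K-m+1$. Each gives $\dot W_d=W_d\dot G_d$, where the columns of $\dot G_d$ outside $\mathcal S$ vanish. With $B=(b_1,\dots,b_K)$, taking $X$-marginals gives $B\dot G_0=\dot B=B\dot G_1$. Hence $(\dot G_0-\dot G_1)\pi$ lies in $\ker B$, which has dimension $K-m$ almost everywhere. Some nonzero choice therefore has $\dot G_0\pi=\dot G_1\pi$. With $\dot\pi=-\dot G_0\pi$, it lies in $\ker d\Psi$.

Along the curve of rivals in Lemma \ref{lem:rival}, the joint distribution of the potential outcomes is
\[
\sum_{j,k}\Theta_{jk}\,a_{1j}\otimes a_{0k},\qquad
\Theta=\Pi\,(G_1^{-1})^\intercal\,\Pi'^{-1}G_0^{-1}\Pi .
\]
The row sums and column sums of $\Theta$ equal $\pi$ along the curve, and at the starting point
\[
\dot\Theta=-\Pi\dot G_1^\intercal-\dot\Pi-\dot G_0\Pi .
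\]
For $j\notin\mathcal S$ and $k\in\mathcal S$, this gives $\dot\Theta_{jk}=-\pi_k(\dot G_0)_{jk}$ and $\dot\Theta_{kj}=-\pi_k(\dot G_1)_{jk}$. If $\dot\Theta=0$, each $\dot w_{dk}$ thus lies in $\mathrm{span}\{w_{dj}:j\in\mathcal S\}$. But $|\mathcal S|\le K_Y$, so Lemma \ref{lem:rank}, applied to the types in $\mathcal S$ alone, forces $\dot\bt=0$. This contradiction shows that $\dot\Theta\ne0$. In particular, the joint distribution changes whenever the $a_{dk}$ are linearly independent in each arm, which proves the remark after Theorem \ref{thm:sharp}.

Finally, $\dot\theta_g=\sum_{j,k}\dot\Theta_{jk}\,g(a_{1j},a_{0k})$ is a polynomial in the outcome probabilities. Pick $(j,k)$ with $\dot\Theta_{jk}\ne0$. Let $a_{1j}$ be a point mass at $y$, with all other treated distributions at $y'$. Let $a_{0k}$ be a point mass at $v$, with all other control distributions at $v'$. Since $\dot\Theta$ has zero row and column sums, the polynomial takes the value
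\[
\dot\Theta_{jk}\{g(y,v)-g(y,v')-g(y',v)+g(y',v')\}.
\]
This is nonzero for some choice because $g$ is non-additive. Hence $\dot\theta_g\ne0$ almost everywhere.

The construction of a nonzero vector in $\ker d\Psi$ used only $e\ge1$ and $m\le K\le m\ell$. With $R=Z$, it also shows that the types are almost everywhere unidentified in the exceptional case when $Z$ is finite.

\subsubsection*{The case $K=K_Z+1$}

Take $R=Z$, and use the notation of Case 3 above. Now $e=3$ if $\iota=1$, $e=2$ if $m$ is odd, and $e=1$ in the remaining cases, where $m,\ell\ge3$. Thus $q\ge0$, and \eqref{eq:gap} gives
\begin{equation}
2q<m(\ell-1).\label{eq:short}
\end{equation}
The plan is to show that identification would force a representation \eqref{eq:bridge}, and that \eqref{eq:short} rules one out. Regard $\mathcal T$ as the space of trilinear forms. Let $\mathcal C$ be the complex zero scheme of $I_0$ and $I_1$ in $\mathbb P^{m-1}\times\mathbb P^{\ell-1}\times\mathbb P^{\ell-1}$.

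\begin{lemma}\label{lem:koszul}
If $e\ge1$, then for almost every $\bt$, the scheme $\mathcal C$ is smooth and irreducible of dimension $e$, and every $f\in\mathcal T$ that vanishes on $\mathcal C$ belongs to $\mathcal I$.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. By Lemma \ref{lem:rank}, we may take $(I_0,I_1)$ general. Then $\mathcal C$ is the zero scheme of a general section of $\mathcal O(1,1,0)^{\oplus q}\oplus\mathcal O(1,0,1)^{\oplus q}$, and it contains $t_1$. By Bertini's theorem for base-point-free systems \citep[III.10.9]{Hartshorne}, it is smooth of codimension $2q$. Its ideal sheaf $\mathcal J$ therefore has the Koszul resolution
\[
0\to F_{2q}\to\cdots\to F_1\to\mathcal J\to0,
\]
where $F_p$ is a direct sum of bundles $\mathcal O(-p,-i,-j)$ with $i+j=p$ and $0\le i,j\le q$ \citep[Appendix B]{Laz}. I claim that for $\epsilon\in\{0,1\}$ and $p\ge1+\epsilon$,
\[
H^{p-\epsilon}\big(\mathcal O(\epsilon-p,\epsilon-i,\epsilon-j)\big)=0 .
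\]
On $\mathbb P^u$, the bundle $\mathcal O(v)$ has cohomology only in degree $0$, when $v\ge0$, or in degree $u$, when $v\le-u-1$. Suppose the group above is nonzero, and apply the K\"unneth formula. The first factor must contribute degree $m-1$, with $p-\epsilon\ge m$. So $p-\epsilon$ equals $m+\ell-2$ or $N$. The second is impossible because $p\le2q<N$. In the first case one of $i,j$ is at most $\epsilon$, so $p-\epsilon\le q<N/2<m+\ell-2$, again a contradiction.

Now split the resolution into short exact sequences. The claim with $\epsilon=0$ gives $H^1(\mathcal J)=0$, so $\mathcal C$ is connected and, being smooth, irreducible. The claim with $\epsilon=1$ shows that $H^0(F_1(1,1,1))\to H^0(\mathcal J(1,1,1))$ is onto. Its image is $\mathcal I\otimes\mathbb C$, and taking real parts finishes the proof.
\end{proof}

By Lemma \ref{lem:rival}, it suffices to show that $d\theta_g$ is nonzero on $\ker d\Psi$ almost everywhere. Suppose not. Then $\Psi$ and $(\Psi,\theta_g)$ have the same maximal rank, so $d\theta_g$ vanishes on $\ker d\Psi$ throughout an open set $\mathcal U$ of full measure. We may assume that every $L_k$ is surjective on $\mathcal U$.

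\medskip\noindent\textit{Step 1: first-order agreement at the types.} For $f\in\mathcal T$, define a functional on $\R^K\times\prod_k\ker L_k$ by
\[
\lambda_f(\dot\pi,\dot\bt)=\sum_k\big\{\dot\pi_kf(t_k)+\pi_k\,df(t_k)\dot t_k\big\}.
\]
Then $\ker d\Psi$ is the common kernel of the $\lambda_h$, $h\in\mathcal H$, and $d\theta_g=\lambda_g$. At each point of $\mathcal U$, it follows that $\lambda_g=\lambda_h$ for some $h\in\mathcal H$. Since $\ker L_k$ is the real tangent space of $\mathcal C$ at $t_k$, the restriction of $g-h$ to $\mathcal C$ vanishes together with its differential at every $t_k$.

\medskip\noindent\textit{Step 2: agreement on all of $\mathcal C$.} Fix a point of $\mathcal U$ at which Lemma \ref{lem:koszul} applies. Near each $t_k$, the real points of $\mathcal C$ form a manifold of dimension $e\ge1$. By irreducibility, a polynomial that vanishes on an open piece of this manifold vanishes on $\mathcal C$.

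Let $\mathcal L$ be the restriction of $\R g+\mathcal H$ to $\mathcal C$. Each $\mathcal H_d$ restricts to a space of dimension at most $K$, and both contain the constants. So $\dim\mathcal L\le2K$. If $f_1,f_2\in\mathcal L$ are linearly independent, $f_2/f_1$ is nonconstant on every open piece. Hence there are real points arbitrarily near $t_k$ where $f_1\ne0$ and $d(f_2/f_1)\ne0$. At such a point, no nonzero combination of $f_1$ and $f_2$ vanishes together with its differential. First-order vanishing at a suitable point therefore lowers the dimension of any given subspace of $\mathcal L$ by at least two, or to zero.

Choose $t_1',\dots,t_K'$ on $\mathcal C$ successively in this way, each near the corresponding $t_k$. Only the zero element of $\mathcal L$ vanishes to first order at all of them. The new profiles give the same $V_0$ and $V_1$, and $(\pi,\bt')\in\mathcal U$. Step 1 at $(\pi,\bt')$ now gives $h\in\mathcal H$ with $g=h$ on $\mathcal C$. By Lemma \ref{lem:koszul}, $g\in\mathcal H+\mathcal I$.

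\medskip\noindent\textit{Step 3: the contradiction.} By Lemma \ref{lem:rank}, $g\in\mathcal H+\mathcal I$ for a set of pairs $(I_0,I_1)$ of positive measure. Where $\mathcal H+\mathcal I$ has maximal dimension, this membership is expressed by the vanishing of minors. It therefore holds for almost every pair.

Let $\mathcal F$ be the subspace of those $f\in\mathcal T$ that lie in $\mathcal H+\mathcal I$ for almost every pair. Consider maps $\gamma=\beta\otimes\gamma_0\otimes\gamma_1$, where $\beta\in GL(\mathcal B)$ and each $\gamma_d\in GL(\mathcal A_d)$ fixes the constants. Such a map preserves each $\mathcal H_d$ and carries $\mathcal I(I_0,I_1)$ to $\mathcal I(\gamma I_0,\gamma I_1)$. Hence it preserves $\mathcal F$. These maps span all endomorphisms of $\mathcal T/\mathcal H$, so $\mathcal F$ is either $\mathcal H$ or $\mathcal T$. A non-additive $g$ is not in $\mathcal H$, so $\mathcal F=\mathcal T$. Then $m(\ell-1)^2\le2q(\ell-1)$, contrary to \eqref{eq:short}.

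\subsubsection*{The cases $K=K_X+2$ and $K=K_X+1$}

Now let a profile be $t=(a_0,c_0,a_1,c_1)$, with $N'=2(M_Y+M_Z-2)$ coordinates. Put $w(t)=(a_0\otimes c_0,a_1\otimes c_1)$ and $g(t)=g(a_1,a_0)$. The data are $\sum_k\pi_kb_k\otimes w(t_k)$. The values of $w$ span the space $\mathcal E$ of pairs of matrices with equal totals, and $\dim\mathcal E=N'+2\kappa+1$. The map $w$ is an immersion into an affine hyperplane not through the origin, so $w(t)$ and its $N'$ partial derivatives are linearly independent.

Suppose a positive profile $t'$ satisfies $w(t')=\sum_k\alpha_kw(t_k)$ with $\alpha_1>0$. Replace $t_1$ by $t'$, and set
\[
\pi_1'b_1'=\frac{\pi_1b_1}{\alpha_1},\qquad
\pi_k'b_k'=\pi_kb_k-\frac{\alpha_k}{\alpha_1}\pi_1b_1\quad(k\ge2).
\]
If these vectors are positive, they define a rival, and
\begin{equation}
\theta_g'-\theta_g=\frac{\pi_1}{\alpha_1}\Big\{g(t')-\sum_k\alpha_kg(t_k)\Big\}.\label{eq:swap}
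\end{equation}

Let $K=2\kappa+2$. Since $g$ is non-additive, the values of $(w,g)$ span $\mathcal E\oplus\R$, of dimension $N'+K$. By (F2), for almost every $\bt$ the map
\[
(t',\alpha)\mapsto(w,g)(t')-\sum_k\alpha_k\,(w,g)(t_k)
\]
has an invertible derivative at $t'=t_1$, $\alpha=(1,0,\dots,0)$. It thus takes the value $(0,\delta)$ nearby, for all small $\delta\ne0$. Positivity is preserved, and \eqref{eq:swap} is nonzero.

Let $K=2\kappa+1$. In each arm choose generic positive pairs $\omega_{dj}=(a_{dj},c_{dj})$, $j=0,\dots,\kappa$. By (F2), the $\kappa+1$ products $a_{dj}\otimes c_{dj}$ and the $M_Y+M_Z-2$ partial derivatives of $a\otimes c$ at $\omega_{d1}$ form a basis of $\R^{M_YM_Z}$. Take as profiles
\[
(\omega_{00},\omega_{10}),\qquad(\omega_{0j},\omega_{10}),\qquad(\omega_{00},\omega_{1j}),\qquad j=1,\dots,\kappa,
\]
with $t_1=(\omega_{01},\omega_{10})$. The further profile $t'=(\omega_{01},\omega_{11})$ satisfies
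\[
w(t')=w(\omega_{01},\omega_{10})+w(\omega_{00},\omega_{11})-w(\omega_{00},\omega_{10}).
\]
Here $\alpha_1=1$, and the term in braces in \eqref{eq:swap} is $g(a_{11}-a_{10},a_{01}-a_{00})$, which is generically nonzero.

The $K$ vectors $w(t_k)$ and the $N'$ partial derivatives of $w$ at $t'$ form a basis of $\mathcal E$, as one sees by projecting any linear relation on each arm. By the implicit function theorem, a nearby solution $(t',\alpha)$ exists for all $\bt$ in a neighborhood. Positivity holds when $\pi_1$ is small enough. So $\theta_g$ is unidentified on a nonempty open set. \qed

\subsection{Proof for Theorem \ref{thm:clt}}\label{app:clt}

First exclude the exceptional case. I show that the Jacobian $\mathbf J$ of $P(\eta)$ has full column rank. For $R\in\{Y,Z\}$, the table in arm $d$ is $W_d\Pi r_d$, where $r_d$ is now a matrix of row rank $K$. If its derivative vanishes, multiplying by a right inverse of $r_d$ shows that the columns of $\dot W_d$ lie in $V_d$. Lemma \ref{lem:rank} gives $\dot\bt=0$. The derivative of $\Pi r_d$ then vanishes, so $\dot\pi=0$ and $\dot r_d=0$. For $R=X$, apply the same argument to the stacked table. In place of Lemma \ref{lem:rank}, use that the $w(t_j)$ and the partial derivatives of $w$ at any one $t_k$ are linearly independent, by (F2) and $N'+K\le\dim\mathcal E$.

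Theorem \ref{thm:id}.b applies to the coarsened model. By compactness, when $\hat P$ is near $P(\eta)$, every minimizer is near a relabeling of the interior point $\eta$. Since $\mathbf J^\intercal\mathbf J$ is invertible, the first-order conditions there have a unique solution, smooth in $\hat P$. The estimator $\hat\theta$ does not depend on the labels. When $R=Y$, the mean of $\hat\Gamma$ is
\[
\Gamma=W_1\Pi\,\big[g(a_{1j},a_{0k})\big]_{j,k}\,\Pi W_0^\intercal,
\]
so $\mathrm{tr}(\Pi^{-1}W_1^+\Gamma(W_0^+)^\intercal)=\theta_g$.

In the exceptional case, the population tables have rank exactly $K$, so $\hat V_d$ is smooth in $\hat P$ nearby. By Case 3 of Appendix \ref{app:id}, the normalized system \eqref{eq:bridge} is square and invertible. Its solution is therefore smooth in $\hat P$, and it returns $\theta_g$ at the population tables.

In every case, with probability tending to one, $\hat\theta=\varphi(\hat P,\hat\Gamma)$ for a smooth function $\varphi$ with $\varphi(P,\Gamma)=\theta_g$. The argument $\hat\Gamma$ is absent unless $R=Y$. Given the treatment assignments, $(\hat P,\hat\Gamma)$ is a two-sample $U$-statistic with a square-integrable vector kernel of degree $(1,1)$. Let $\Sigma_d$ be the variance of the kernel's conditional mean given the unit from arm $d$. By Hoeffding's projection \citep[Section 12.2]{vdV} and the delta method, $\sqrt n(\hat\theta-\theta_g)$ is asymptotically normal with variance
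\[
\sigma^2=\nabla\varphi^\intercal\Big(\frac{\Sigma_0}{\Pr\{D=0\}}+\frac{\Sigma_1}{\Pr\{D=1\}}\Big)\nabla\varphi .
\]
For each unit, the average of the kernel over the opposite arm converges in mean square to that conditional mean. The within-arm sample variances of these averages thus estimate $\Sigma_d$ consistently. Evaluating $\nabla\varphi$ at $(\hat P,\hat\Gamma)$ and using $n_d/n$ for $\Pr\{D=d\}$ gives a consistent estimator of $\sigma^2$. \qed

\end{document}
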